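# The Large-Signal Range of Singular Perturbation-Based Order Reduction Is Logarithmic in the Worst Case for Exponentially Stable Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-signal order reduction certifies a two-time-scale system, such as an inverter-based microgrid, through its reduced-order model (ROM) and boundary layer model (BLM). The certificate covers signals of any amplitude once the perturbation coefficient $\varepsilon$ is small enough. This paper determines how large an amplitude a given $\varepsilon$ allows in the worst case. We assume that the nonlinearities have degree $d\ge2$, that the ROM is exponentially input-to-state stable with linear gain, and that the BLM is uniformly globally exponentially stable. Stability then holds up to amplitudes of order $(\log(1/\varepsilon))^{1/(d-1)}$, and we prove that this order cannot be improved for any $d$. The main example has five states, and its only nonlinearities are two quadratic power terms. Started from rest, it is driven to infinity by one smooth input pulse of size $O(\log(1/\varepsilon))$. Its admissible $\varepsilon$ is therefore exponentially small in the signal amplitude. Its unforced ROM is globally exponentially stable, yet has no radially unbounded Lyapunov function with a subexponentially growing gradient.

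## I. Introduction

Inverter-based microgrids combine slow power controllers with fast filters and inner loops. Their detailed models are stiff and of high order, so the fast states are commonly eliminated by singular perturbation theory. Ma, Wang, Yuan and Hong [1] developed this approach for large signals and external inputs. Their criterion requires an input-to-state stable (ISS) reduced-order model (ROM) with an exponentially stable unforced equilibrium, and a uniformly globally asymptotically stable boundary layer model (BLM). For each amplitude $\mu$, it provides a threshold $\varepsilon^*$ below which the full system obeys an ISS-type bound. The criterion is called large-signal because $\mu$ is arbitrary [1, Remark 2].

In a physical system, however, $\varepsilon$ is fixed by inductances, capacitances and filter bandwidths. The reach of the criterion then depends on how $\varepsilon^*$ decreases with $\mu$. Neither [1] nor the underlying theorem of Christofides and Teel [2] gives this rate. Explicit sufficient thresholds are available from composite Lyapunov functions [3], [4], and from contraction rates and Lipschitz constants [5]. Since the nonlinear terms in the inverter equations of [1] are only quadratic, one might expect that sufficiently strong stability of the ROM and BLM makes $\varepsilon^*$ at worst a negative power of $\mu$.

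Several examples show that stable systems can be fragile. Sontag and Krichman [6] destabilized a globally asymptotically stable system by an integrable disturbance. Teel and Hespanha [7] drove globally exponentially stable (GES) systems to infinity by arbitrarily small decaying exponentials; see also [8]. Their examples are nonlinear with linear growth, so they are not polynomial. Among polynomial systems, exponential stability gives polynomial Lyapunov functions on bounded regions [9]. Globally, such functions can fail to exist for quadratic systems that are asymptotically stable [10], and even GES, as Zhao, Zhao and Gan recently showed [11]. The absence of a polynomial certificate does not by itself imply that a fast parasitic state causes instability. To our knowledge, no earlier example forces an exponentially small $\varepsilon^*$ for a polynomial system with a GES ROM and BLM.

This paper constructs such an example and determines the worst-case rate. The contributions are as follows.

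- We give an explicit quadratic system with four slow states and one linear fast state. Its ROM is exponentially ISS with linear gain. Initial states or inputs of size $O(\log(1/\varepsilon))$ nevertheless produce unbounded solutions.
- For every degree $d\ge2$, we show that an exponentially ISS ROM with linear gain and a uniformly GES BLM guarantee stability up to amplitudes of order $(\log(1/\varepsilon))^{1/(d-1)}$, and that this order is optimal.
- We obtain a quadratic example of the Teel–Hespanha phenomenon. It excludes every radially unbounded $C^1$ Lyapunov function with subexponential gradient, whether polynomial or not.

Section II describes the example. Section III states the theorems and proves the general guarantee. Section IV analyzes the example and proves the matching bounds. Section V concludes.

## II. Large-Signal Modeling of a Five-State Example

The example uses the kinds of blocks found in [1]: filtered power products, a linear controller and a fast first-order filter. It tests the general criterion and is not a model of the particular network simulated in [1].

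### A. Dynamic Droop Controller

A stable second-order controller produces a voltage $V$ from a filtered power $P$:

$$
\dot x_1=-\tfrac14x_1+x_2,\qquad \dot x_2=-\tfrac14x_2-x_1+P,\qquad V=2x_2-2x_1-P. \tag{1}
$$

### B. Power Filters

Two low-pass filters with corner frequency $a=5/4$ contain the only nonlinear terms:

$$
\dot P=-aP+Q^2+u,\qquad \dot Q=-aQ+VQ+p. \tag{2}
$$

Here $u$ is the external input and $p$ is a residual coupling.

### C. Fast Measurement Filter

The state $x_2$ couples into the $Q$ equation and is cancelled by its filtered measurement $z$:

$$
p=x_2-z,\qquad \varepsilon\dot z=x_2-z. \tag{3}
$$

The cancellation is exact in the ROM, where $p=0$.

### D. Compact Form

Put $w=(x_1,x_2,V)^T$ and take $x=(w,Q)$ as the slow state. Let $\mathbf e_j$ denote the unit vectors. Substituting $P=2x_2-2x_1-V$ turns (1)–(2) into

$$
\dot w=Aw-(Q^2+u)\mathbf e_3,\qquad \dot Q=(V-a)Q+p, \tag{4}
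$$

$$
A=A_0-\tfrac14I,\qquad A_0=\begin{pmatrix}0&1&0\\-3&2&-1\\-8&4&-3\end{pmatrix}.
$$

The characteristic polynomial of $A_0$ is $(s+1)(s^2+1)$, so $A$ is Hurwitz. The quadratic terms form a lossless pair, as in Bullard's dynamo [12]:

$$
\tfrac12\tfrac{d}{dt}|x|^2=w^TAw-aQ^2-uV+pQ.
$$

Consequently,

$$
|x(t)|\le e^{|A|(t-t_0)}\Big(|x(t_0)|+\int_{t_0}^t(|u|+|p|)\Big),\qquad t\ge t_0. \tag{5}
$$

Since (3) is linear, all solutions of (1)–(3) exist for all $t\ge0$.

## III. Large-Signal Range of Order Reduction

We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\|\cdot\|$ for the supremum over $t\ge0$.

### A. Reduced-Order and Boundary Layer Models

Consider

$$
\dot x=f(x,z,u),\qquad \varepsilon\dot z=g(x,z,u), \tag{6}
$$

with $C^1$ inputs, and let $g(x,h(x,u),u)=0$. Set $y=z-h(x,u)$. Write $F(x,y,u)$ and $G(x,y,u)$ for $f$ and $g$ in these coordinates. Then

$$
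\dot x=F(x,y,u),\qquad \varepsilon\dot y=G(x,y,u)-\varepsilon(h_x\dot x+h_u\dot u). \tag{7}
$$

The ROM is $\dot{\hat x}=F(\hat x,0,u)$. The BLM is $d\hat y/d\tau=G(x,\hat y,u)$, with $(x,u)$ frozen and $\tau=t/\varepsilon$.

*Definition 1 (Large-signal range):* As in [1], the *amplitude* of the data is
$$\max\{|x(0)|,\,|y(0)|,\,\|u\|,\,\|\dot u\|\}.$$
The *large-signal range* $\mu^*(\varepsilon)$ is the supremum of all $\mu$ such that every solution with amplitude at most $\mu$ exists and is bounded on $[0,\infty)$.

Only boundedness is required. An upper bound on $\mu^*(\varepsilon)$ therefore limits every ISS-type estimate, whatever its gains and offsets.

### B. Range Theorems

Let $d\ge2$ be an integer. We assume that the following hold for some $K,M\ge1$ and $\alpha>0$.

*Assumption 1 (Growth of degree $d$):* The maps $F,G,h$ are $C^1$ and $F(0,0,0)=0$. For every $r\ge0$, their Jacobians have norm at most $K(1+r)^{d-1}$ on the set $|x|+|y|+|u|\le r$.

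*Assumption 2 (Exponential ISS of the ROM):* For all initial states and bounded continuous inputs,
$$|\hat x(t)|\le Me^{-\alpha t}|\hat x(0)|+M\|u\|,\qquad t\ge0.$$

*Assumption 3 (Exponential stability of the BLM):* For all $x$, $u$ and $\hat y(0)$,
$$|\hat y(\tau)|\le Me^{-\alpha\tau}|\hat y(0)|,\qquad \tau\ge0.$$

*Remark 1:* Assumptions 2 and 3 are stronger than their counterparts in [1]. We read the boundedness conditions of [1, Assumption 1] on bounded sets, as the quadratic power equations of [1] require. With this reading, the examples below satisfy all the hypotheses of [1].

*Theorem 1 (Guaranteed range):* Under Assumptions 1–3, there are $c,T,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and the amplitude is at most $c(\log(1/\varepsilon))^{1/(d-1)}$, then for all $t\ge0$,

$$
\begin{aligned}
|x(t)|&\le 2M\,2^{-t/T}|x(0)|+3M^2\|u\|+\sqrt\varepsilon,\\
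|y(t)|&\le 2M\,2^{-t/(\varepsilon T)}|y(0)|+\sqrt\varepsilon .
\end{aligned} \tag{8}
$$

*Theorem 2 (The quadratic example):* System (1)–(3) satisfies Assumptions 1–3 with $d=2$. There are $C,\varepsilon_0>0$ such that the following hold for every $\varepsilon\in(0,\varepsilon_0]$.

(a) For $u=0$, there is a nonempty open set of initial states of amplitude at most $C\log(1/\varepsilon)$ whose solutions satisfy $|x(t)|\ge2^{t/6}$ for all $t\ge0$. This set contains states with $y(0)=0$.

(b) There is a smooth input supported in $(0,6)$, with $\|u\|,\|\dot u\|\le C\log(1/\varepsilon)$, for which the solution starting from rest satisfies $|x(t)|\to\infty$.

Hence $\mu^*(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

*Theorem 3 (Every higher degree):* For each $d\ge3$, there is a polynomial system of degree $d$, with five slow states and one linear fast state, that satisfies Assumptions 1–3 and has
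$$\mu^*(\varepsilon)=\Theta\big((\log(1/\varepsilon))^{1/(d-1)}\big)\qquad\text{as }\varepsilon\to0.$$

*Remark 2:* For the quadratic example and large $\mu$, any threshold valid in [1, Theorem 1] or in [2] must satisfy
$$\varepsilon^*\le e^{-\mu/C}.$$
The obstruction is a divergent solution, so no better proof can remove it. It limits accuracy estimates as well: in Theorem 2 the ROM solution tends to zero, so the reduction error tends to infinity.

*Remark 3:* Theorem 1 follows from the standard comparison of trajectories on finite windows [4], with the constants tracked. The main finding is that the exponential loss in this comparison is unavoidable.

*Proof of Theorem 1:* Choose $T\ge1$ with $Me^{-\alpha T}\le\frac12$. Let $\mu=c(\log(1/\varepsilon))^{1/(d-1)}$, with $\varepsilon$ so small that $\mu\ge1$. Put
$$r=11M^2\mu,\qquad L=K(1+4Mr)^{d-1}\ge r.$$
We work on the maximal interval on which the solution exists and $|x|+|y|+|u|<r$. ROM and BLM solutions started from this trajectory satisfy $|\hat x|\le2Mr$ and $|\hat y|\le Mr$. Thus $L$ is a Lipschitz constant in all comparisons below, and $|\dot x|+|\dot u|\le2L^2$.

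On a window $[t_0,t_0+\varepsilon T]$, the right side of the fast equation in (7) differs from $G(x(t_0),y,u(t_0))$ by at most $4\varepsilon TL^3$. By Gronwall's inequality, $y$ stays within
$$\Delta_1=4\varepsilon T^2L^3e^{LT}$$
of the BLM solution started at $y(t_0)$. That solution contracts by a factor of at least two over the window. Iterating gives

$$
|y(t)|\le2M\,2^{-t/(\varepsilon T)}|y(0)|+3M\Delta_1.
$$

The integral of $|y|$ over any window of length $T$ is therefore at most $4MT\Delta_1$. On such a window, $x$ stays within
$$\Delta_2=4MTLe^{LT}\Delta_1$$
of the ROM solution with the same starting point. Iterating again gives

$$
|x(t)|\le2M\,2^{-t/T}|x(0)|+3M^2\|u\|+3M\Delta_2.
$$

Since $L\le K(45M^3c)^{d-1}\log(1/\varepsilon)$, we can fix $c$ so that $e^{2LT}\le\varepsilon^{-1/4}$. For small $\varepsilon$,

$$
3M\Delta_1\le3M\Delta_2=48M^2T^3L^4e^{2LT}\varepsilon\le\sqrt\varepsilon.
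$$

This proves (8) on the maximal interval. There (8) gives $|x|+|y|+|u|\le10M^2\mu<r$, so the interval is $[0,\infty)$. ∎

## IV. Case Study

This section proves Theorems 2 and 3. The mechanism is as follows. At amplitude $R$, a negative swing of $V$ makes $Q$ exponentially small in $R$. The ROM retains the size of this swing in $\log|Q|$, which prevents $Q$ from recovering repeatedly. The residual $p$ erases that information once $R$ exceeds a multiple of $\log(1/\varepsilon)$. The pair $(V,Q^2)$ then acts as an ideal diode, and the diode destabilizes the linear part.

The loss of such memory under a small imperfection is familiar from delayed bifurcations [13]. It is also known that joining two linear regimes can create an unstable invariant cone [14]. The task here is to combine these effects while keeping *every* ROM trajectory stable.

Below, $C$ denotes positive constants that may change from line to line. They do not depend on $\varepsilon$, on the data, or on the parameters $R,R_0,\eta,\varepsilon_1,\theta$ introduced later.

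### A. Stability of the Reduced-Order Model

*Lemma 1:* There is $T_0>0$ such that every solution of (4) with $p=0$ satisfies

$$
|x(T_0)|\le\tfrac14|x(0)|+C\|u\|,\qquad \sup_{[0,T_0]}|x|\le C(|x(0)|+\|u\|). \tag{9}
$$

By iteration, the ROM satisfies Assumption 2.

*Proof:* **Step 1: The linear part has a positive step response.** We have

$$
\mathbf e_3^T(sI-A_0)^{-1}\mathbf e_3=\frac{s^2-2s+3}{(s+1)(s^2+1)}=\frac3{s+1}-\frac{2s}{s^2+1}.
$$

The corresponding step response is $H_0(t)=3-3e^{-t}-2\sin t$. It satisfies $H_0(0)=0$ and
$$\dot H_0+H_0=3-2\cos t-2\sin t\ge3-2\sqrt2>0.$$
Hence $H_0(t)>0$ for $t>0$. Integration by parts gives

$$
H(t):=\int_0^t\mathbf e_3^Te^{A\tau}\mathbf e_3\,d\tau=e^{-t/4}H_0(t)+\frac14\int_0^te^{-\tau/4}H_0(\tau)\,d\tau.
$$

So $H$ is bounded and nonnegative, and there is $b>0$ with $H(t)\ge b$ for all $t\ge1$.

**Step 2: The integral of $Q^2$ controls the state.** Suppose for now that $u$ is piecewise continuous and integrable. Put
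$$m=|x(0)|+\int_0^\infty|u|,\qquad \Lambda(t)=\int_0^tQ^2.$$
We may assume $m>0$. Since $A$ is Hurwitz,
$$\sup_{[0,t]}|w|+\int_0^t|w|\le C(m+\Lambda(t)).$$
The $Q$ equation gives $Q(t)^2+2a\Lambda(t)=Q(0)^2+2\int_0^tVQ^2$. Together these imply

$$
|x(t)|^2+\int_0^t|x|^2\le C(m+\Lambda(t))^2. \tag{10}
$$

**Step 3: $\Lambda(\infty)\le Cm$.** By variation of constants and Step 1, there is $C_1$ such that, for $t\ge1$,

$$
\int_0^tV=\int_0^t\mathbf e_3^Te^{A\tau}w(0)\,d\tau-\int_0^tH(t-\tau)(u+Q^2)(\tau)\,d\tau\le C_1m-b\Lambda(t-1).
$$

Solving the $Q$ equation and using $Q(0)^2\le m^2\le me^m$, we obtain

$$
Q(t)^2\le m\exp\big((2C_1+1)m-2b\Lambda(t-1)-2at\big),\qquad t\ge1. \tag{11}
$$

Let $C_2=(2C_1+1)/(2b)$. If $\Lambda$ never reaches $C_2m$, the claim holds. Otherwise let $\Lambda(t_0)=C_2m$. By (11), $Q(t)^2\le me^{-2at}$ for $t\ge t_0+1$, so these times contribute at most $m$ to $\Lambda(\infty)$.

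For the remaining interval, (10) gives $|x(t_0)|\le Cm$. Then (5) gives $|x|\le Cm$ on $[t_0,t_0+1]$. Integrating the $V$ equation yields

$$
\int_{t_0}^{t_0+1}Q^2=V(t_0)-V(t_0+1)+\int_{t_0}^{t_0+1}(\mathbf e_3^TAw-u)\le Cm.
$$

This proves the claim. By (10),

$$
\sup_{t\ge0}|x(t)|\le Cm,\qquad \int_0^\infty|x|^2\le Cm^2. \tag{12}
$$

**Step 4: Exponential decay.** We use the argument behind Datko's theorem [15]. Given a bounded input, set it to zero after time $T_0$. Then $m\le|x(0)|+T_0\|u\|$. By (12), some $t'\in[0,T_0]$ has $|x(t')|\le Cm/\sqrt{T_0}$. Applying (12) again from time $t'$ gives
$$|x(T_0)|\le C\big(m/\sqrt{T_0}+T_0\|u\|\big),$$
with $C$ independent of $T_0$. Fixing $T_0$ large proves the first bound in (9). The second follows from (12). ∎

### B. An Expanding Cycle of the Diode System

Replace $Q^2$ by the current $\lambda$ of an ideal diode:

$$
\dot w=Aw-\lambda\mathbf e_3,\qquad V\le0,\qquad\lambda\ge0,\qquad\lambda V=0. \tag{13}
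$$

This is a linear complementarity system [16]. We need only some explicit solutions, with $w$ continuous and piecewise smooth. Positive multiples of solutions are solutions.

Let $w^\circ=e^{A}(1,2,0)^T$. For $0\le\theta\le\frac14$, define
$$D_\theta(w)=\mathbf e_2^T(A+\theta I)w=-3x_1+(\tfrac74+\theta)x_2-V.$$
Note that $D_0(w)=\dot x_2$. Positive $\theta$ is used only for Theorem 3.

*Lemma 2:* There is a closed ball $U$ of positive radius centered at $w^\circ$ with the following property. From each point of $U$, system (13) has a nowhere vanishing solution $(w^*,\lambda^*)$ on an interval $[0,t_3]$, with times $2<t_1<t_2<t_3<6$, such that:

(i) outside $[t_1,t_2]$, $V^*<0$ and $\lambda^*=0$;

(ii) on $[t_1,t_2]$, $V^*=0$, $\lambda^*=4x_2^*-8x_1^*\ge0$, and $D_\theta(w^*)>0$ for all $\theta\in[0,\frac14]$;

(iii) $w^*(t_3)=\rho w^\circ$ for some $\rho\ge2$.

The times, $\rho$ and $w^*$ depend continuously on the initial point.

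*Proof:* Multiplying $(w,\lambda)$ by $e^{t/4}$ replaces $A$ by $A_0$. We compute with $A_0$ and restore the damping at the end.

**Blocking phase.** The solution from $(1,2,0)^T$ with $\lambda=0$ is

$$
x_1=e^{-t}+3\sin t,\qquad x_2=-e^{-t}+3\cos t,\qquad V=-6k(t),
$$

where $k(t)=e^{-t}+\sin t-\cos t$. We have $k(0)=0$, $\frac d{dt}(e^tk)=2e^t\sin t$, and $k(5\pi/4)>0>k(4)$. So $k$ is positive until a simple zero $\sigma\in(5\pi/4,4)$. At that time,

$$
x_1<-2,\qquad 0<x_2-x_1=e^{-\sigma}<0.02. \tag{14}
$$

**Conducting phase.** Keeping $V=0$ requires $\lambda=4x_2-8x_1$. Put $\zeta=(x_2-x_1)+i\sqrt2\,x_1$. Then
$$\dot\zeta=(1+i\sqrt2)\zeta,\qquad \lambda=2\sqrt6\,|\zeta|\sin(\psi-\arg\zeta),\qquad \psi=\arctan\sqrt2 .$$
By (14), the phase starts with $|\zeta|>2\sqrt2$ and $\arg\zeta\in(-\pi/2,-\pi/2+0.01)$. Thus $\lambda>0$ until $\arg\zeta$ reaches $\psi=0.955\ldots$, which takes a time $\sigma'\in(1.7,1.8)$. At that moment $w=(|\zeta|/\sqrt3)(1,2,0)^T$.

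The functional $D_\theta$ is positive at the start of this phase, by (14). It is positive at the end, since $D_\theta(1,2,0)=\frac12+2\theta$. As $\zeta$ turns through less than $\pi$, each intermediate state is a positive combination of the two endpoints. So $D_\theta>0$ throughout.

**Gain.** With the damping restored, the solution returns to the ray through $(1,2,0)^T$ multiplied by

$$
\rho>\frac{2\sqrt2}{\sqrt3}\,e^{\sigma'-(\sigma+\sigma')/4}>\frac{2\sqrt2}{\sqrt3}\,e^{0.275}>2.
$$

Starting from $w^\circ$, take $t_1=\sigma-1$, $t_2=t_1+\sigma'$ and $t_3=t_2+1$. This gives (i)–(iii).

The crossing of $V=0$ at $t_1$ is transversal, so its time and location vary continuously with the initial point. For all nearby initial points, the conducting phase ends on the same ray $\arg\zeta=\psi$. One time unit later, the state is exactly a multiple of $w^\circ$. The strict inequalities above persist on a small ball $U$. ∎

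By compactness, we can fix $\delta\in(0,\frac12)$ and then $\beta\in(0,1)$ with the following property. For every solution in Lemma 2, every $\theta\in[0,\frac14]$, and every vector $w$ with $|w-w^*(t)|\le\beta$,

$$
\begin{array}{ll}
|w|\ge\beta&\text{if } t\in[0,t_3],\\
D_\theta(w)\ge\beta&\text{if }t\in[t_1-3\delta,t_2],\\
V\le-\beta&\text{if }t\in[t_1-2\delta,t_1-\delta]\cup[t_3-\delta,t_3],\\
w\in\rho U&\text{if }t=t_3.
\end{array} \tag{15}
$$

### C. The Full System Follows the Cycle

*Lemma 3:* There are $\eta,\varepsilon_1\in(0,1)$ and $R_0\ge1$ with the following property. Let $R\ge R_0$, and consider (4) with $u=0$, $w(0)\in RU$ and $|Q(0)|\le1$. Assume one of the following:

(L) $\dot p=-p/\varepsilon+D_\theta(w)$, where $|p(0)|\le R$, $\theta\in[0,\frac14]$ and $e^{-\eta R}\le\varepsilon\le\varepsilon_1$;

(E) $p$ is continuous and $e^{-\eta R}\le p\le1$ on $[0,6]$.

Then there are $t_3\in(2,6)$ and $R'\ge2R$ such that $|w|\ge\beta R$ on $[0,t_3]$, and
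$$w(t_3)\in R'U,\qquad |Q(t_3)|\le1,\qquad |p(t_3)|\le R.$$

*Proof:* We choose $\eta$ and $\varepsilon_1$ small first, and $R_0$ large afterwards. Let $(w^*,\lambda^*)$ be $R$ times the solution of Lemma 2 starting at $w(0)/R$. We use the relative energy method [17], with
$$E=|w-w^*|^2+Q^2.$$
Initially $E\le1<\beta^2R^2$. Let $[0,t^*]\subseteq[0,t_3]$ be the maximal interval on which $E\le\beta^2R^2$. Steps 1–3 concern only times in this interval. There $|x|\le CR$, and (15) applies to $w/R$.

**Step 1: The residual is small, and positive near conduction.** In case (L), $|p(t)|\le Re^{-t/\varepsilon}+C\varepsilon R$. For $t\in[t_1-2\delta,t_2]$, we have $D_\theta(w)\ge\beta R$ on $[t-\delta,t]$. Hence, for small $\varepsilon_1$ and large $R_0$,

$$
p(t)\ge-CRe^{-\delta/\varepsilon}+\beta R\varepsilon(1-e^{-\delta/\varepsilon})\ge\tfrac12\beta R\varepsilon\ge e^{-\eta R}.
$$

Thus, in both cases (L) and (E),

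$$
\int_0^{t^*}|p|\le C(1+\varepsilon_1R),\qquad |p(t)|\le C(1+\varepsilon_1R)\quad\text{for }t\ge1, \tag{16}
$$

$$
p\ge e^{-\eta R}\quad\text{on }[t_1-2\delta,t_2]. \tag{17}
$$

**Step 2: A lower bound on $Q$.** On $[t_1-2\delta,t_1-\delta]$ we have $-CR\le V-a\le-\beta R$. Variation of constants and (17) give

$$
Q(t_1-\delta)\ge-\beta Re^{-\beta\delta R}+e^{-\eta R}\,\frac{1-e^{-C\delta R}}{CR}\ge e^{-2\eta R},
$$

provided $\eta<\beta\delta$ and $R_0$ is large. At any time in $[t_1-\delta,t_2]$ at which $Q=e^{-2\eta R}$,
$$\dot Q\ge-CRe^{-2\eta R}+e^{-\eta R}>0.$$
So $Q$ cannot fall below this level. Also $Q\le\beta R\le e^{2\eta R}$. Therefore

$$
Q>0\quad\text{and}\quad|\log Q|\le2\eta R\qquad\text{on }[t_1,t_2]. \tag{18}
$$

**Step 3: The relative energy stays small.** From (4), (13) and $\lambda^*V^*=0$,

$$
\tfrac12\dot E=(w-w^*)^TA(w-w^*)+(V^*-a)Q^2+\lambda^*V+pQ .
$$

Since $V^*\le0$, this implies

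$$
\dot E\le CE+2\lambda^*V+CR|p|. \tag{19}
$$

The current $\lambda^*$ vanishes outside $[t_1,t_2]$. Inside, it is smooth and nonnegative, with $|\lambda^*|+|\dot\lambda^*|\le CR$. On that interval $p$ and $Q$ are positive, so
$$V=a+\frac d{dt}\log Q-\frac pQ\le a+\frac d{dt}\log Q.$$
For $t\in[t_1,t_2]$, integration by parts and (18) give

$$
\int_{t_1}^t\lambda^*V\le a\int_{t_1}^t\lambda^*+\big[\lambda^*\log Q\big]_{t_1}^t-\int_{t_1}^t\dot\lambda^*\log Q\le C(R+\eta R^2).
$$

Now integrate (19), use (16), and apply Gronwall's inequality:

$$
E\le C\big(R^{-1}+\eta+\varepsilon_1\big)R^2\qquad\text{on }[0,t^*].
$$

For small $\eta,\varepsilon_1$ and large $R_0$, the right side is at most $\beta^2R^2/2$. Hence $t^*=t_3$.

**Step 4: Return.** By (15), $|w|\ge\beta R$ throughout, and $w(t_3)\in R'U$ with $R'=\rho R\ge2R$. On $[t_3-\delta,t_3]$ we have $V\le-\beta R$. So (16) gives

$$
|Q(t_3)|\le\beta Re^{-\beta\delta R}+\frac{C(1+\varepsilon_1R)}{\beta R}\le1,\qquad |p(t_3)|\le C(1+\varepsilon_1R)\le R,
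$$

again for small $\varepsilon_1$ and large $R_0$. ∎

In case (L), the final state satisfies the hypotheses of Lemma 3 with $R'$ in place of $R$ and with the *same* $\varepsilon$. The lemma can therefore be applied indefinitely. Each cycle at least doubles the scale and lasts between 2 and 6 time units, so

$$
|w(t)|\ge\tfrac12\beta R\,2^{t/6}\qquad\text{for all }t\ge0. \tag{20}
$$

The same conclusion holds if (E) is satisfied at the start of every cycle, with the scale of that cycle.

### D. Divergence from an Initial State and from Rest

*Proof of Theorem 2:* In the example, $h=x_2$, $y=-p$ and $G=-y$, and $F$ is quadratic. Assumptions 1 and 3 follow, and Lemma 1 gives Assumption 2. By (3),
$$\dot p=-p/\varepsilon+D_0(w).$$
Set $R=\eta^{-1}\log(1/\varepsilon)$. For small $\varepsilon$ we have $\varepsilon\le\varepsilon_1$ and $R\ge\max\{R_0,2/\beta\}$.

(a) Take $w(0)$ in the interior of $RU$, $|Q(0)|<1$ and $|y(0)|<R$. These data have amplitude at most $CR$. Case (L) of Lemma 3 applies, and (20) proves the claim.

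(b) We first steer the linear part from $0$ to $w^\circ$ while keeping $V\le0$. The vector $\xi=(x_1,x_2)^T$ satisfies

$$
\dot\xi=B\xi-V\mathbf e_2,\qquad B=\begin{pmatrix}-1/4&1\\-3&7/4\end{pmatrix}. \tag{21}
$$

The eigenvalues of $B$ are $\frac34\pm i\sqrt2$.

On $[5,6]$, prescribe $\bar V(t)=\chi(t)\,\mathbf e_3^Te^{A(t-6)}w^\circ$. Here $\chi\ge0$ is smooth, zero near $5$ and one near $6$. The blocking phase of Lemma 2 shows that $\bar V\le0$ there. On $[0,5]$, prescribe $\bar V=-\nu$, where $\nu\ge0$ is smooth and compactly supported in $(0,5)$. Let $\bar\xi$ solve (21) with $V=\bar V$ and $\bar\xi(0)=0$.

The possible contributions $\int_0^5e^{B(6-t)}\mathbf e_2\,\nu(t)\,dt$ to $\bar\xi(6)$ form a convex cone. Since $5\sqrt2>2\pi$, the vector $e^{B(6-t)}\mathbf e_2$ points in every direction as $t$ ranges over $(0,5)$. The cone is therefore dense in $\mathbb R^2$, and being convex it equals $\mathbb R^2$. Fix $\nu$ so that $\bar w=(\bar\xi,\bar V)$ satisfies $\bar w(6)=w^\circ$.

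Define $\bar u=\mathbf e_3^TA\bar w-\dot{\bar V}$, so that $\dot{\bar w}=A\bar w-\bar u\mathbf e_3$. Near $t=0$ we have $\bar w=0$. Near $t=6$, uniqueness for (21) gives $\bar w=e^{A(t-6)}w^\circ$. Thus $\bar u$ is smooth, supported in $(0,6)$ and independent of $\varepsilon$.

Apply $u=R\bar u$ to the full system at rest. Then $\|u\|,\|\dot u\|\le CR$. Put $E=|w-R\bar w|^2+Q^2$, so that $E(0)=0$. While $t\le6$ and $E\le1$, we have $|w|\le CR$ and hence $|p|\le C\varepsilon R$. On that interval,

$$
\tfrac12\dot E=(w-R\bar w)^TA(w-R\bar w)+(R\bar V-a)Q^2+pQ\le CE+C\varepsilon R.
$$

Since $\varepsilon R\to0$, it follows for small $\varepsilon$ that $E\le C\varepsilon R<1$ on all of $[0,6]$. Thus $w(6)\in RU$, $|Q(6)|\le1$ and $|p(6)|\le R$. The input vanishes from then on, so (20) applies from time $6$.

Part (a) gives $\mu^*(\varepsilon)=O(\log(1/\varepsilon))$. Theorem 1 gives the matching lower bound. ∎

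### E. Extension to Higher Degree

*Proof of Theorem 3:* Fix $\theta\in(0,\frac14]$ with $e^{\theta T_0}\le2$, where $T_0$ is from Lemma 1. Add a slow state $x_5$, write $S=x_5^{d-2}$, and consider

$$
\begin{aligned}
\dot w&=(A+\theta I)w-(SQ^2+u)\mathbf e_3,&\qquad \dot x_5&=-\frac{\theta}{d-2}\,x_5,\\
\dot Q&=(SV-a+\theta)Q+x_2-z,&\qquad \varepsilon\dot z&=x_2-z.
\end{aligned}
$$

This polynomial system has degree $d$ and satisfies Assumptions 1 and 3. Since $\dot S=-\theta S$, the pair $(Sw,SQ)$ solves (4) with input $Su$ and residual $p=S(x_2-z)$.

Consider first the ROM with $x_5(0)\ne0$. Apply (9) to $(Sw,SQ)$ and divide by $|S(t)|=|S(0)|e^{-\theta t}$. This gives (9) for $(w,Q)$, with $\frac12$ in place of $\frac14$ and with constants independent of $x_5(0)$. The case $x_5(0)=0$ follows by continuous dependence. Since $x_5$ decays exponentially, iteration proves Assumption 2.

For the full system with $u=0$,
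$$\dot p=-p/\varepsilon'+D_\theta(Sw),\qquad 1/\varepsilon'=1/\varepsilon+\theta.$$
Set $R=\eta^{-1}\log(1/\varepsilon')$ and take
$$x_5(0)=R^{1/(d-1)},\qquad w(0)=R^{1/(d-1)}w^\circ,\qquad Q(0)=y(0)=0.$$
Then $S(0)w(0)=Rw^\circ$. For small $\varepsilon$, (20) shows that $|Sw|\to\infty$. Since $S$ is bounded, $|w|\to\infty$. These data have amplitude $O((\log(1/\varepsilon))^{1/(d-1)})$. Theorem 1 gives the matching lower bound. ∎

### F. Consequences for Lyapunov-Based Assessment

The analysis in [1] uses a converse Lyapunov function for the ROM together with a bound on its gradient. The example shows that this gradient can be forced to grow exponentially.

*Corollary 1:* Let $\dot x=F_0(x)$ be the GES quadratic system on $\mathbb R^4$ given by (4) with $u=p=0$.

(a) There is $c>0$ such that no $C^1$ function $W$ with $W(x)\to\infty$ as $|x|\to\infty$ satisfies both
$$\nabla W\cdot F_0\le0\qquad\text{and}\qquad|\nabla W(x)|\le e^{c|x|}$$
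everywhere outside some ball.

(b) For every $p_0\in(0,1]$ and $\kappa>0$, adding the disturbance $p_0e^{-\kappa t}$ to the $Q$ equation produces an unbounded solution.

*Proof:* (a) By (5), there is $C_3$ such that $|x|\le C_3R$ on $[0,6]$ whenever $R\ge1$, $w(0)\in RU$, $|Q(0)|\le1$, $u=0$ and $|p|\le1$. Set $c=\eta/(2C_3)$ and use the feedback $p=e^{-2c|x|}$. Then (E) holds in every cycle. So (20) holds for the solution from $(Rw^\circ,0)$, for every $R\ge R_0$.

Suppose that $W$ exists. Choose $R$ so large that this solution never enters the exceptional ball. Along it,
$$\dot W\le|\nabla W|\,p\le e^{-c|x(t)|}.$$
The right side is integrable by (20). Thus $W$ stays bounded above while $|x|\to\infty$, a contradiction.

(b) Start from $(Rw^\circ,0)$ with $R\ge R_0$ and $\eta R\ge\log(1/p_0)+6\kappa$. Inductively, cycle $j\ge0$ starts by time $6j$ with scale $R_j\ge2^jR$. During the next six time units,
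$$1\ge p\ge p_0e^{-6\kappa(j+1)}\ge e^{-\eta2^jR}\ge e^{-\eta R_j}.$$
So (E) holds in every cycle, and (20) applies. ∎

## V. Conclusion

This paper quantified the large-signal guarantee of singular perturbation-based order reduction. For nonlinearities of degree $d\ge2$, an exponentially ISS ROM with linear gain and a uniformly GES BLM certify stability up to amplitudes of order $(\log(1/\varepsilon))^{1/(d-1)}$. In the worst case they certify no larger order. For quadratic power terms, five states suffice to attain this limit, and the divergence can be triggered from rest by one smooth pulse.

Particular microgrids may have a much larger range. Proving this requires information beyond these growth and stability assumptions, and a reported threshold $\varepsilon^*$ should be accompanied by the amplitude for which it holds.
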